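\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,framed}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}
\newenvironment{Algorithm}{\begin{framed}\begin{alg}}{\end{alg}\end{framed}}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\kth}{\operatorname{max}_k}

\title{A Short Proof for Learning-Augmented Moment Estimation\\ on Sliding Windows}
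\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions of the heavy hitters of a data stream reduce the memory needed to estimate its frequency moments. Nagawanshi, Panthangi, Wang, Woodruff, and Zhou recently extended this saving to sliding windows by running a learning-augmented $F_p$ algorithm inside a smooth histogram. We give a short, self-contained proof of their theorem that uses neither ingredient. All suffixes of a stream together have only $O(p\sqrt n\log n)$ heavy hitters, so the oracle can act as a memoryless filter in front of an ordinary $\ell_2$ sketch. After a random scaling, this filter leaves the estimator of $F_p$ unchanged. The algorithm uses $O(p^3\eps^{-4}n^{1/2-1/p}\log^4 n)$ bits, which also improves the earlier factor $p^{1+p}\eps^{-4-p}\log(p/\eps)$ to $p^3\eps^{-4}$. A variant with one oracle query per update handles erroneous oracles and arbitrary time decay.
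\end{abstract}

\section{Introduction}
\label{sec:intro}
In the streaming model, an algorithm reads a sequence of items from $[n]$ once and must summarize it in little memory. A basic task, going back to \cite{AMS99}, is to approximate the frequency moment $F_p=\norm{\bx}_p^p$ within a factor $1\pm\eps$, where $\bx_i$ counts the occurrences of item $i$. For constant $p\ge2$ and $\eps$, the space complexity of this task is $n^{1-2/p}$ up to logarithmic factors \cite{CKS03,BJKS04,IW05,AKO11}.

\paragraph{Learning-augmented algorithms.}
The lower bound no longer applies if the algorithm receives predictions about its input. Following \cite{HIKV19}, Jiang, Li, Lin, Ruan, and Woodruff \cite{JLLRW20} considered an oracle that tells whether an item carries a $1/\sqrt n$ fraction of $F_p$. They showed that the right dependence on $n$ then becomes $n^{1/2-1/p}$, again up to logarithmic factors.

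\paragraph{Time-decay streams.}
When old data loses relevance, one discounts each update according to its age \cite{CS03}. In the sliding-window model \cite{DGIM02}, only the last $W$ updates count. Nagawanshi, Panthangi, Wang, Woodruff, and Zhou \cite{NPWWZ26} studied these models with an oracle that knows the heavy hitters of every suffix of the stream. Their main theorem \cite[Theorem~1]{NPWWZ26} states that, for $p\ge2$, the moment of the window can be approximated with probability $99/100$ in space
\begin{equation}
\label{eq:old}
O\!\left(p^{1+p}\,\eps^{-4-p}\,n^{1/2-1/p}\log^4 n\,\log(p/\eps)\right).
\end{equation}
Their proof, the only one we know of, combines the smooth histogram theorem and the smoothness of $F_p$ from \cite{BO07} with the algorithm of \cite{JLLRW20}, which in turn calls a general $F_p$ sketch. They also suggest that difference estimators \cite{WZ21} could improve the dependence on $\eps$, at the cost of a more complicated algorithm.

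\paragraph{Our results.}
We prove this theorem from first principles, with a better bound. The only tools we take for granted are limited-independence hashing and the inequalities of Markov, Chebyshev, Chernoff, and H\"older.
\begin{itemize}[leftmargin=20pt]
\item \emph{Sliding windows.} Theorem~\ref{thm:main} achieves $O(p^3\eps^{-4}n^{1/2-1/p}\log^4 n)$ bits, which is within \eqref{eq:old} for all $p\ge2$ and $\eps\in(0,1)$. The entire proof is in Sections~\ref{sec:framework} and~\ref{sec:fp}.
\item \emph{Stochastic oracles.} Theorem~\ref{thm:stochastic} makes one query per update and allows each answer to be wrong with probability $\delta$. For every fixed $p$, it implies \cite[Theorem~2]{NPWWZ26}.
\item \emph{General time decay.} Theorem~\ref{thm:decay} covers every non-increasing decay function. For fixed $p$, it meets the bound $\widetilde O(\eps^{-4-p}n^{1/2-1/p})$ announced for time decay in the introduction of \cite{NPWWZ26}.
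\end{itemize}
Table~\ref{tab:results} lists the bounds. Like \eqref{eq:old}, they concern space, and we do not optimize running time. We do not treat the rectangle and cascaded problems of \cite{NPWWZ26}, or the sharper dependence on $\eps$ stated in its Section~4 for polynomial and exponential decay.

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
Model & Oracle & Space Bound & Reference\\
\midrule
Streaming & deterministic & $\widetilde O_p(\eps^{-4}n^{1/2-1/p})$ & \cite{JLLRW20}\\
Sliding window & deterministic & $O(p^{1+p}\eps^{-4-p}n^{1/2-1/p}\log^4n\log(p/\eps))$ & \cite{NPWWZ26}\\
Sliding window & deterministic & $O(p^3\eps^{-4}n^{1/2-1/p}\log^4n)$ & Theorem~\ref{thm:main}\\
Sliding window & stochastic & $O_p(\eps^{-2-p}(\sqrt n+\delta n)^{1-2/p}\log^4n)$ & Theorem~\ref{thm:stochastic}\\
Any time decay & deterministic & $O_p(\eps^{-2-p}n^{1/2-1/p}\log^{p+4}n)$ & Theorem~\ref{thm:decay}\\
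\bottomrule
\end{tabular}
\caption{Space for $F_p$ estimation with a heavy-hitter oracle. A subscript $p$ hides factors depending only on $p$, and a tilde hides polylogarithmic factors.}
\label{tab:results}
\end{table}

\paragraph{Our techniques.}
Make $2k$ copies of every item, where $k\approx\eps^{-2}$, and divide the frequency of copy $c$ by $u_c^{1/p}$, where $u_c$ is uniform in $(0,1]$. The $k$-th largest scaled frequency is then about $(2F_p)^{1/p}$. This is precision sampling \cite{AKO11} in the order-statistic form of \cite[Lemma~4]{BVWY18}. Our proof rests on two observations about it.

First, a copy of a light item can be this large only if $u_c\le1/\sqrt n$. We may therefore drop any updates we like from the other copies of light items, and the estimator does not move. The idea of keeping heavy items and sampling light ones is from \cite{JLLRW20}; here the sampling needs no reweighting and no analysis of its own.

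Second, we can afford to keep every item that is heavy in \emph{some} suffix, since there are only $\widetilde O(p\sqrt n)$ of them. One filter therefore serves all windows. Its output is sparse, so its large coordinates can be read from an $\ell_2$ sketch that knows nothing about the oracle.

The window enters only through that sketch. Algorithms for $\ell_2$ heavy hitters on sliding windows are well known \cite{BGO14,BGLWZ18,FSW25}, and \cite{BWZ21} used them to estimate other norms. We give a short proof of the version we need and claim no novelty for its guarantee. It records a time stamp whenever a count advances by a fixed step, as in \cite{LT06,WLYDW15}, and keeps the last two blocks at each scale, as in \cite{BELVZ20}.

Separating the oracle from the window also avoids a delicate point. A smooth histogram prunes by comparing $F_p$ estimates for intervals that end before the stream does, whereas the oracle describes only suffixes. We never estimate $F_p$ on such an interval.

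\section{Preliminaries}
\label{sec:prelim}
\paragraph{The sliding-window and time-decay models.}
The input is a fixed stream $a_1,\dots,a_m\in[n]$, where $n\ge2$ and $m\le n^{O(1)}$. The algorithm knows this polynomial bound but not $m$. As in \cite[Algorithm~1]{NPWWZ26}, the estimate is due at time $m$, the endpoint to which the oracle refers.

Let $\bx^{(t)}$ be the frequency vector of the suffix $a_t,\dots,a_m$. For a window of size $W\le m$, the target is $\norm{\bx^{(t^*)}}_p^p$, where $t^*=m-W+1$. For a non-increasing decay function $w\ge0$ with $w(1)=1$, the target is $\norm{\bx^w}_p^p$, where $\bx^w_i=\sum_{t:a_t=i}w(m-t+1)$.

We assume $p/\eps\le n^{O(1)}$, since otherwise our space bounds allow storing the stream. Real powers and values of $w$ in the final estimate are evaluated to $O(\log n)$ digits. The target is at least $1$, so this rounding is negligible and we ignore it. Logarithms are in base $2$.

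\paragraph{The learning-augmented framework.}
We use the oracle of \cite[Definitions~1 and~2]{NPWWZ26}.

\begin{definition}[Suffix-compatible oracle]
\label{def:oracle}
The heavy hitters of the suffix starting at $t$ form the set
\[
H_t=\left\{i\in[n]:\ \bigl(\bx^{(t)}_i\bigr)^p\ge\norm{\bx^{(t)}}_p^p/\sqrt n\right\}.
\]
On query $(t,i)$, a \emph{deterministic} suffix-compatible oracle reports whether $i\in H_t$.\footnote{The definition in \cite{NPWWZ26} omits $t=m$. Our only query about that suffix is $(m,a_m)$, whose answer is always yes. By holding back one update, the algorithm can supply this answer itself.} A \emph{stochastic} oracle with error $\delta$ answers each query incorrectly with probability at most $\delta$. Its errors are independent of the algorithm's coins, but we allow them to depend on one another.
\end{definition}

\paragraph{Notation.}
Inequalities between vectors are coordinatewise. We write $\kth(\bv)$ for the $k$-th largest coordinate of $\bv$. This function is monotone, and $|\kth(\bv)-\kth(\bv')|\le\norm{\bv-\bv'}_\infty$.

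\section{Algorithm and Analysis for Sliding Windows}
\label{sec:window}
We first estimate individual frequencies in a window without any oracle. We then reduce learning-augmented $F_p$ estimation to this task.

\subsection{The point-query framework}
\label{sec:framework}
We start from the classical sign sketch.

\begin{proposition}[\cite{AMS99,CCF04}]
\label{prop:sketch}
Let $N\ge2$ and $\alpha\in(0,1)$. There is a random $\pm1$ matrix $\bA$ with $O(\alpha^{-2}\log N)$ rows, each stored in $O(\log N)$ bits, with the following property. For any fixed $\bv\in\mathbb R^N$, with probability at least $1-N^{-3}$, the sketch $\bA\bv$ yields an estimate of $\norm{\bv}_2$ within a factor $2$, and estimates $\widehat\bv_c$ with $|\widehat\bv_c-\bv_c|\le\alpha\norm{\bv}_2$ for all $c\in[N]$.
\end{proposition}
\begin{proof}
Take independent rows, each a vector $\sigma$ of $4$-wise independent signs. Then $\sigma_c\langle\sigma,\bv\rangle$ has mean $\bv_c$ and variance at most $\norm{\bv}_2^2$, while $\langle\sigma,\bv\rangle^2$ has mean $\norm{\bv}_2^2$ and variance at most $2\norm{\bv}_2^4$. For each of these $N+1$ quantities, an average over $O(\alpha^{-2})$ rows is accurate enough with probability $3/4$, and the median of $O(\log N)$ averages fails with probability at most $N^{-5}$.
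\end{proof}

Now consider a fixed sequence of at most $N$ insertions of elements of $[N]$, with non-decreasing time stamps in $[N]$. Let $\by^{(t)}$ count the insertions stamped $t$ or later.

\begin{Algorithm}
\label{alg:point}
\textbf{Point queries on suffixes with accuracy $\eta$.}

Draw $\bA$ from Proposition~\ref{prop:sketch} with $\alpha=\eta/72$. For each scale $R\in\{1,2,4,\dots\}$ with $R\le4N$, put $\theta=\eta R/24$ and divide the input into \emph{epochs} as follows. Here $\bv$ is the frequency vector of the current epoch, and $r_c$ is the number of \emph{marks} it has given to $c$.
\begin{itemize}[leftmargin=15pt,itemsep=2pt]
\item On an insertion of $c$ with stamp $s$, at every scale:
\begin{enumerate}[nosep]
\item Update $\bA\bv$. While $\widehat\bv_c\ge(r_c+2)\theta$, give $c$ a mark with stamp $s$.
\item If the estimate of $\norm{\bv}_2$ is at least $R$, end the epoch and start an empty one.
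\end{enumerate}
\item Keep the marks of the current and the previous epoch. Discard older epochs, remembering only the stamp of the last discarded insertion.
\item On query $(t,c)$, take the smallest scale that has discarded no insertion with stamp $\ge t$. Return $\widehat\by^{(t)}_c=\theta\cdot(\text{number of marks of $c$ at this scale with stamp}\ge t)$.
\end{itemize}
\end{Algorithm}

\begin{lemma}
\label{lem:point}
Let $1/N\le\eta<1$. With probability at least $1-1/N$, Algorithm~\ref{alg:point} uses $O(\eta^{-2}\log^3N)$ bits and satisfies $\norm{\widehat\by^{(t)}-\by^{(t)}}_\infty\le\eta\norm{\by^{(t)}}_2$ for all $t$.
\end{lemma}
\begin{proof}
Condition on $\bA$ being accurate for all of the at most $N^2$ intervals of the input, and hence for every prefix of every epoch. At scale $R$ we have $\norm{\bv}_2<2R$ before each insertion. So we always have $\norm{\bv}_2\le3R$ and $|\widehat\bv_c-\bv_c|\le3\alpha R=\theta$. A mark is thus given only when $\bv_c\ge(r_c+1)\theta$, and marking stops only when $\bv_c<(r_c+3)\theta$. Between insertions, therefore,
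\begin{equation}
\label{eq:invariant}
0\le\bv_c-\theta r_c\le3\theta\qquad\text{for all }c.
\end{equation}
An epoch has $\sum_c r_c\le\sum_c r_c^2\le\norm{\bv}_2^2/\theta^2=O(\eta^{-2})$ marks. Including its sketch, each of the $O(\log N)$ scales uses $O(\eta^{-2}\log^2N)$ bits.

The largest scale exceeds $2N$ and never ends an epoch, so every query finds a scale $R$. If $\by^{(t)}=0$, the answers are $0$. Otherwise we claim that $\norm{\by^{(t)}}_2\ge R/4$. This is clear for $R=1$. For $R>1$, scale $R/2$ has discarded an insertion with stamp $\ge t$. Its previous epoch then lies entirely in the queried suffix, and that epoch ended with norm at least $R/4$.

At scale $R$, the queried suffix meets at most two epochs. By \eqref{eq:invariant}, within each of them the number of insertions of $c$ stamped $\ge t$ differs from $\theta$ times the number of marks of $c$ stamped $\ge t$ by at most $3\theta$. The total error is at most $6\theta=\eta R/4\le\eta\norm{\by^{(t)}}_2$.
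\end{proof}

We abort if the space bound is exceeded, so that it holds in the worst case.

\subsection{\texorpdfstring{$F_p$}{Fp} frequency for \texorpdfstring{$p\ge2$}{p>=2}}
\label{sec:fp}

\begin{theorem}[Sliding-window $F_p$ estimation]
\label{thm:main}
Let $p\ge2$ and $\eps\in(0,1)$. Given a deterministic suffix-compatible oracle, a one-pass algorithm outputs a $(1\pm\eps)$-approximation to the $F_p$ moment of the window with probability at least $99/100$, using
\[
O\!\left(p^3\,\eps^{-4}\,n^{1/2-1/p}\log^4n\right)
\]
bits. The hidden constant does not depend on $p$, $\eps$, or $W$.
\end{theorem}

It suffices to achieve relative error $4\eps$ for $\eps\le1/2$. Let $k=\lceil16000/\eps^2\rceil$. Give each item $2k$ \emph{copies}, number the copies by $[2kn]$, and let $i(c)$ be the item of copy $c$. Choose a prime $M\in[2kn,4kn]$, and let the values $u_c$ be pairwise independent and uniform in $\{1/M,2/M,\dots,1\}$. A random affine map modulo $M$ provides them in $O(\log n)$ bits. Define the random scaling $\bZ$ by
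\[
(\bZ\bx)_c=\bx_{i(c)}\,u_c^{-1/p},
\]
and fix a rule that rounds $u_c^{-1/p}$ up to an integer $b_c\le2u_c^{-1/p}$.

\begin{Algorithm}
\label{alg:fp}
\textbf{Learning-augmented $F_p$ estimation with threshold $\rho$ and accuracy $\eta$.}

Run one instance of Algorithm~\ref{alg:point}, with $N\ge1000$ a sufficiently large polynomial in $n$.
\begin{itemize}[leftmargin=15pt,itemsep=2pt]
\item On update $a_t$:
\begin{enumerate}[nosep]
\item \emph{Flag} the update if the oracle reports $a_t\in H_s$ for some $s\le t$.
\item For each copy $c$ of $a_t$, if the update is flagged or $u_c\le\rho$, \emph{pass} the update to $c$: insert $c$ into Algorithm~\ref{alg:point} a total of $b_c$ times, with stamp $t$.
\end{enumerate}
\item At the end, let $\widehat\bg^{(t)}_c=\widehat\by^{(t)}_c\,u_c^{-1/p}/b_c$ and output $\frac12\bigl(\kth(\widehat\bg^{(t^*)})\bigr)^p$.
\end{itemize}
\end{Algorithm}

The output is found by scanning the copies and keeping the $k$ largest values, so the total space is $O(\eta^{-2}\log^3n+k\log n)$. Let $\bg^{(t)}_c$ be $u_c^{-1/p}$ times the number of updates passed to $c$ from time $t$ on. Then $0\le\bg^{(t)}\le\bZ\bx^{(t)}$ and $\by^{(t)}\le2\bg^{(t)}$. The insertions do not depend on $\bA$, and $u_c^{-1/p}/b_c\le1$. Hence Lemma~\ref{lem:point} gives, with probability at least $0.999$,
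\begin{equation}
\label{eq:recover}
\norm{\widehat\bg^{(t)}-\bg^{(t)}}_\infty\le2\eta\norm{\bg^{(t)}}_2\qquad\text{for all }t.
\end{equation}

We need three short lemmas. The first, a version of \cite[Lemma~4]{BVWY18}, explains the output rule.

\begin{lemma}
\label{lem:order}
For any fixed $\bx\ge0$, with probability at least $0.999$ we have $\frac12(\kth(\bZ\bx))^p=(1\pm\eps)\norm{\bx}_p^p$.
\end{lemma}
\begin{proof}
We may assume $\norm{\bx}_p=1$. Let $S_\pm$ count the copies with $(\bZ\bx)_c^p\ge2(1\pm\eps)$. Copy $c$ is counted when $u_c\le q_c:=\bx_{i(c)}^p/(2(1\pm\eps))$. Since $q_c\le1$, this has probability between $q_c-1/M$ and $q_c$. Summing over the copies,
\[
\frac{k}{1\pm\eps}-1\le\E S_\pm\le\frac{k}{1\pm\eps}.
\]
Thus $\E S_+\le k-k\eps/2$ and $\E S_-\ge k+k\eps/2$. By pairwise independence, both variances are at most $2k$. Chebyshev's inequality gives $S_+<k\le S_-$, and hence the claim, except with probability $16/(k\eps^2)\le0.001$.
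\end{proof}

The second shows that few items are ever flagged.

\begin{lemma}
\label{lem:union}
The set $H=\bigcup_{t\le m}H_t$ has size at most $2\sqrt n\,(1+p\log m)$.
\end{lemma}
\begin{proof}
Group the times $t$ by the value of $\lfloor\log\norm{\bx^{(t)}}_p^p\rfloor$. There are at most $1+p\log m$ groups. If $s$ is the earliest time in the group of $t$, then every $i\in H_t$ satisfies
\[
\bigl(\bx^{(s)}_i\bigr)^p\ge\bigl(\bx^{(t)}_i\bigr)^p\ge\frac{\norm{\bx^{(t)}}_p^p}{\sqrt n}\ge\frac{\norm{\bx^{(s)}}_p^p}{2\sqrt n}.
\]
So each group contributes at most $2\sqrt n$ items.
\end{proof}

Every $\bg^{(t)}$ is supported on $K_\rho=\{c:\ i(c)\in H\text{ or }u_c\le\rho\}$, so the third lemma bounds the error in \eqref{eq:recover}.

\begin{lemma}
\label{lem:noise}
For any fixed $\bx\ge0$ and $\rho\ge1/\sqrt n$,
\[
\E\sum_{c\in K_\rho}(\bZ\bx)_c^2=O\!\left(pk\,(\rho n)^{1-2/p}\log n\right)\norm{\bx}_p^2.
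\]
\end{lemma}
\begin{proof}
By H\"older's inequality, applied to the sum and the expectation together, the left side is at most $(\E|K_\rho|)^{1-2/p}\,(\E\norm{\bZ\bx}_p^p)^{2/p}$. Lemma~\ref{lem:union} gives $\E|K_\rho|\le2k(|H|+\rho n)=O(pk\rho n\log n)$. Since $\E[1/u_c]=\sum_{j\le M}1/j=O(\log n)$, we also have $\E\norm{\bZ\bx}_p^p=O(k\log n)\norm{\bx}_p^p$.
\end{proof}

\begin{proof}[\textbf{Completing the proof of Theorem~\ref{thm:main}}]
Run Algorithm~\ref{alg:fp} with
\[
\rho=1/\sqrt n,\qquad\eta^{-2}=C\,p^3\eps^{-4}n^{1/2-1/p}\log n,
\]
where $C$ is a large constant. The space is then as claimed. Drop the superscript $(t^*)$ and put $L=\norm{\bx}_p$. By Lemma~\ref{lem:noise} and Markov's inequality, $2\eta\norm{\bg}_2\le\eps L/p$ with probability at least $0.999$. Together with \eqref{eq:recover} and Lemma~\ref{lem:order}, this shows that with probability at least $0.997$,
\[
\norm{\widehat\bg-\bg}_\infty\le\eps L/p
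\qquad\text{and}\qquad
\tfrac12(\kth(\bZ\bx))^p=(1\pm\eps)L^p.
\]
In particular, $\kth(\bZ\bx)\ge L$.

Consider any copy $c$ with $(\bZ\bx)_c\ge L$, that is, with $\bx_{i(c)}^p\ge u_cL^p$. Either $u_c\le1/\sqrt n$ or $i(c)\in H_{t^*}$. In both cases every update to $i(c)$ in the window is passed to $c$, so $\bg_c=(\bZ\bx)_c$. Since $\bg\le\bZ\bx$, we conclude that $\kth(\bg)=\kth(\bZ\bx)$.

It follows that $\kth(\widehat\bg)=(1\pm\eps/p)\kth(\bZ\bx)$. The output is therefore $(1\pm\eps/p)^p(1\pm\eps)L^p$, which lies within $(1\pm4\eps)L^p$.
\end{proof}

\subsection{Stochastic oracles with one query per update}
\label{sec:stochastic}
Algorithm~\ref{alg:fp} asks about all earlier suffixes, as Definition~\ref{def:oracle} permits. One query suffices if we raise the threshold. For $\gamma\in(0,1)$, the \emph{one-query variant} takes $\rho=\gamma^{-p}/\sqrt n$ and flags update $t$ exactly when the oracle reports $a_t\in H_t$. Let $\be^{(t)}_i$ count the updates to $i$ from time $t$ on that receive a wrong answer. Inequality \eqref{eq:recover} holds as before, and the filter now loses a bounded amount.

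\begin{lemma}
\label{lem:onequery}
In the one-query variant, for all $t$ and $c$,
\[
\bigl(\bZ(\bx^{(t)}-\be^{(t)})\bigr)_c-\gamma\norm{\bx^{(t)}}_p\le\bg^{(t)}_c\le\bigl(\bZ\bx^{(t)}\bigr)_c.
\]
\end{lemma}
\begin{proof}
Only the lower bound for $u_c>\rho$ needs an argument. Let $i=i(c)$. An update withheld from $c$ received either a wrong answer or a correct ``no''. If $s\ge t$ is the first time at which $i$ receives a correct ``no'', then the number of such updates is at most
\[
\bx^{(s)}_i<n^{-1/(2p)}\norm{\bx^{(s)}}_p\le n^{-1/(2p)}\norm{\bx^{(t)}}_p.
\]
Each of them lowers $\bg^{(t)}_c$ by $u_c^{-1/p}<\gamma n^{1/(2p)}$.
\end{proof}

\begin{theorem}[Sliding-window $F_p$ estimation with a stochastic oracle]
\label{thm:stochastic}
Fix $p\ge2$, and let $\eps\in(0,1)$ and $\delta\in[0,1]$. Given a stochastic suffix-compatible oracle with error $\delta$, a one-pass algorithm with at most one query per update outputs a $(1\pm\eps)$-approximation to the $F_p$ moment of the window with probability at least $99/100$, using $O_p(\eps^{-2-p}(\sqrt n+\delta n)^{1-2/p}\log^4n)$ bits.
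\end{theorem}
\begin{proof}
It suffices to achieve relative error $O_p(\eps)$ for small $\eps$. If $\delta>\eps$, ignore the oracle and take $\rho=1$ and $\eta^{-2}=Cp^3\eps^{-4}n^{1-2/p}\log n$. The proof of Theorem~\ref{thm:main} applies. The space is as claimed because $n<\delta n/\eps$ and $5-2/p\le2+p$.

If $\delta\le\eps$, run the one-query variant with $\gamma=\eps$ and $\eta^{-2}=\eps^{-2-p}(\sqrt n+\delta n)^{1-2/p}\log n$. Again drop the superscript $(t^*)$ and put $L=\norm{\bx}_p$. The vector $\be$ is independent of $\bZ$ and satisfies $0\le\be\le\bx$ and $\E\be_i\le\delta\bx_i$. Hence $\E\be_i^2\le\delta\bx_i^2$. A copy $c\notin K_\rho$ receives only wrongly answered updates, so $\bg_c\le(\bZ\be)_c$. Applying Lemma~\ref{lem:noise} with thresholds $\rho$ and $1$ gives
\begin{align*}
\E\norm{\bg}_2^2
&\le\E\sum_{c\in K_\rho}(\bZ\bx)_c^2+\delta\,\E\norm{\bZ\bx}_2^2\\
&=O_p(k\log n)\bigl(\eps^{2-p}n^{1/2-1/p}+\delta n^{1-2/p}\bigr)L^2
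=O_p(\eps^2\eta^{-2})L^2.
\end{align*}
By convexity, we also have $\E\bigl[L^p-\norm{\bx-\be}_p^p\bigr]\le\sum_ip\,\bx_i^{p-1}\,\E\be_i\le p\eps L^p$.

Apply Markov's inequality to these two bounds, use \eqref{eq:recover}, and apply Lemma~\ref{lem:order} to both $\bx$ and $\bx-\be$. With probability at least $0.995$, we get $\norm{\widehat\bg-\bg}_\infty=O_p(\eps)L$, and both $\kth(\bZ\bx)$ and $\kth(\bZ(\bx-\be))$ equal $(1\pm O_p(\eps))2^{1/p}L$. By Lemma~\ref{lem:onequery}, the same is true of $\kth(\bg)$, and hence of $\kth(\widehat\bg)$.
\end{proof}

\section{Algorithm and Analysis for General Time Decay}
\label{sec:decay}
A decay function is a non-negative combination of windows, an idea we take from \cite{CS03}. Explicitly, put $\lambda_1=w(m)$ and $\lambda_t=w(m-t+1)-w(m-t+2)$ for $2\le t\le m$. Then $\lambda_t\ge0$ and $\bx^w=\sum_t\lambda_t\bx^{(t)}$. Since \eqref{eq:recover} holds for all suffixes at once, we can form the same combination of our estimates.

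\begin{theorem}[$F_p$ estimation under time decay]
\label{thm:decay}
Fix $p\ge2$, and let $\eps\in(0,1)$. Let $w\ge0$ be non-increasing with $w(1)=1$. Given a deterministic suffix-compatible oracle, a one-pass algorithm with one query per update outputs a $(1\pm\eps)$-approximation to $\norm{\bx^w}_p^p$ with probability at least $99/100$, using $O_p(\eps^{-2-p}n^{1/2-1/p}\log^{p+4}n)$ bits. It needs access to $w$ only after the stream ends.
\end{theorem}
\begin{proof}
Again it suffices to achieve relative error $O_p(\eps)$ for small $\eps$. Run the one-query variant with $\gamma=\eps/\log n$ and $\eta^{-2}=k\gamma^{-p}n^{1/2-1/p}\log n$. Output $\frac12(\kth(\widehat\bg^w))^p$, where $\widehat\bg^w=\sum_t\lambda_t\widehat\bg^{(t)}$ is computed one coordinate at a time. The space is as claimed.

We first bound $\Lambda=\sum_t\lambda_t\norm{\bx^{(t)}}_p$. Group the times by $\lfloor\log\norm{\bx^{(t)}}_p\rfloor$. If $s$ is the latest time in a group $G$, then $\bx^w\ge(\sum_{t\in G}\lambda_t)\,\bx^{(s)}$, so $G$ contributes at most $2\norm{\bx^w}_p$ to $\Lambda$. Hence $\Lambda\le2(1+\log m)\norm{\bx^w}_p$.

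By Lemma~\ref{lem:noise}, $\eta\,\E\norm{\bg^{(t)}}_2\le\eta\,(\E\norm{\bg^{(t)}}_2^2)^{1/2}=O_p(\gamma)\norm{\bx^{(t)}}_p$ for every $t$. Now combine \eqref{eq:recover}, Lemma~\ref{lem:onequery} with $\be^{(t)}=0$, and Markov's inequality for $\sum_t\lambda_t\norm{\bg^{(t)}}_2$. With probability at least $0.998$,
\[
\norm{\widehat\bg^w-\bZ\bx^w}_\infty
\le\sum_t\lambda_t\Bigl(2\eta\norm{\bg^{(t)}}_2+\gamma\norm{\bx^{(t)}}_p\Bigr)
=O_p(\gamma)\,\Lambda=O_p(\eps)\norm{\bx^w}_p.
\]
Lemma~\ref{lem:order}, applied to $\bx^w$, completes the proof.
\end{proof}

\end{document}
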